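\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\xent}{\operatorname{XE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\idperm}{{\rm id}}
\newcommand{\Id}{{\mathbb I}}
\newcommand{\one}{{\mathbf 1}_\dagger}
\newcommand{\dbar}{\bar d}
\newcommand{\sbar}{\bar s}
\newcommand{\qbar}{\bar Q}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\title{A Conditional Cubic Lower Bound for the Crossentropy of Generalized Mallows Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meil\u{a} showed that the crossentropy and the Kullback-Leibler divergence between two Generalized Mallows Models (GMM) over $n$ items can be computed in polynomial time. We study the exponent. The required expectations can be obtained with $O(n^3)$ additions, subtractions and multiplications, starting from the parameters and the reciprocals of the normalization constants. We prove that no algorithm of this type has a smaller exponent, unless for some $\zeta>0$ the satisfying assignments of Boolean circuits with $v$ inputs and depth $\zeta v$ can be counted in time $O(2^{(1-\zeta)v})$. Under the same assumption, no deterministic algorithm of any type finds $b=n^\gamma$ bits of the crossentropy in time $O(n^{1-\delta}b^2)$, for fixed $0<\gamma\le1$ and $\delta>0$. If the sampling distribution may be any stagewise model, even $n^\delta$ bits cannot be found in time $O(n^{3-\delta})$. All three bounds hold when the second distribution is an ordinary Mallows model.
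\end{abstract}

\section{Introduction}
\label{sec:intro}

The Mallows model \cite{mallows} and the Generalized Mallows Model (GMM) \cite{fv86,fv88} owe much of their popularity to sums over $n!$ permutations that turn out to be easy. Meil\u{a} \cite{meila} recently added the crossentropy and the Kullback-Leibler (KL) divergence to the list of such sums. Her algorithm follows $O(n^2)$ pairs of items through $O(n^2)$ pairs of positions at each of $n-1$ stages, so it fills $O(n^5)$ table entries. Related dynamic programs are used for inference in repeated insertion models \cite{kenig}.

Several neighboring problems are intractable. The probability of a partial order under a Mallows model is \#P-hard to compute \cite{lu}, and maximum likelihood estimation of the central permutation is NP-hard even for three rankings \cite{peters,madarasi}. Results of this kind say nothing about the exponent of a tractable problem, and we know of no earlier lower bound on that exponent for the crossentropy. Since two GMMs are described by $O(n)$ numbers, one might hope for a formula with $n$ or $n^2$ terms.

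This paper gives evidence that no such formula exists. We reduce to the crossentropy the problem of counting the satisfying assignments of a Boolean circuit of small linear depth. Assuming that this problem admits no exponential speedup over exhaustive search, we obtain three lower bounds.
\begin{itemize}
\item For exact algorithms that use ring operations and may also divide by the normalization constants, a class that contains the algorithm of \cite{meila}, the optimal exponent is $3$ (Propositions \ref{prop:upper} and \ref{prop:ring}).
\item For arbitrary deterministic algorithms, $b=n^\gamma$ bits of the crossentropy, with $0<\gamma\le1$, require time $(nb^2)^{1-o(1)}$. This is cubic for $b=n$ (Proposition \ref{prop:bits}).
\item It is remarked in \cite{meila} that the expression for the crossentropy extends to any stagewise sampling distribution. In that generality, deterministic algorithms need essentially cubic time already for $n^\delta$ bits, however small $\delta>0$ is (Proposition \ref{prop:stagewise}).
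\end{itemize}

The source of hardness is that the stages of a ranking model do not commute, so a circuit can be written as a product of commutators of stages. Computing with commutators is an idea of Barrington \cite{barrington} and of Ben-Or and Cleve \cite{benor}. Splitting the inputs into separately enumerated parts follows Williams \cite{williams}, and basing polynomial lower bounds on circuits of small depth follows Abboud, Hansen, Vassilevska Williams and Williams \cite{ahvw}. Gadgets on permutations that are correct only modulo a prime appear in \cite{bw,dp}. The difficulty particular to the GMM is that a stage has a single parameter and acts on all the items at once. Most of our work goes into assembling local operations from such stages.

Section \ref{sec:bg} fixes the notation and the computational assumption. Section \ref{sec:upper} gives the cubic algorithm and describes a stage as a linear operator. Section \ref{sec:circuit} encodes a circuit by these operators. The exact and the approximate lower bounds are proved in Sections \ref{sec:ring} and \ref{sec:approx}. Section \ref{sec:exe} contains two examples, and Section \ref{sec:discussion} lists what remains open.

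\section{Background}
\label{sec:bg}

\subsection{Stagewise models and the GMM}

List the $n$ items in the order of a central permutation $\sigma$. A permutation $\pi$ is built by removing one item from the list at each stage $r=1,\ldots,n-1$ and giving it rank $r$. At stage $r$ there are $k=n-r+1$ items left, and the {\em code} $s_r(\pi|\sigma)$ is the number of them that $\sigma$ places ahead of $\pi_r$. The codes sum to the inversion distance $d(\pi,\sigma)$. In a {\em stagewise model} the codes are independent. The GMM $P_{\sigma,\theta}$, with $\theta\in[0,1]^{n-1}$, is the stagewise model with
\[
\Pr[s_r=s]=\frac{\theta_r^s}{Z_k(\theta_r)},\qquad Z_k(\theta_r)=1+\theta_r+\dots+\theta_r^{k-1}.
\]
When all $\theta_r$ are equal it is a Mallows model. We call a stage {\em idle} if it always removes the first item, that is, if its parameter is $0$.

\subsection{Crossentropy and KL divergence}

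The sampling distribution $P$ will have central permutation $\idperm$, and parameters $\alpha_{1:n-1}$ when it is a GMM. Let $\sbar_r$ be the expectation of $s_r(\pi|\sigma)$ under $P$. For positive $\theta_r$,
\begin{equation}\label{eq:xe}
\xent(P\|P_{\sigma,\theta})=\sum_{r=1}^{n-1}\Big[\sbar_r\ln\frac1{\theta_r}+\ln Z_{n-r+1}(\theta_r)\Big],
\end{equation}
and $\KL(P\|P_{\sigma,\theta})$ is \eqref{eq:xe} minus the entropy of $P$, which is the sum of the entropies of its codes. All the computational work lies in the $\sbar_r$. When the second model is the Mallows model with $\theta=1/2$, both quantities have the form
\begin{equation}\label{eq:dbar}
\dbar(\sigma)\ln2+\text{(a term independent of $\sigma$)},\qquad \dbar(\sigma)=\sum_r\sbar_r={\mathbb E}_P[d(\pi,\sigma)].
\end{equation}
Our lower bounds concern this special case.

\subsection{Algorithms and the hardness assumption}

All algorithms are deterministic and run on a word RAM. A {\em ring algorithm} receives $n$ and $\sigma$ and writes a straight-line program with operations $+,-,\times$. The inputs of the program are $\alpha_r$, $1/(1-\alpha_r)$ and $1/Z_{n-r+1}(\alpha_r)$ for all $r$, together with constants from a fixed finite set of rationals. The program must be correct for all $\alpha\in(0,1)^{n-1}$. The running time is the time needed to write it. This class allows cancellations, geometric sums in closed form, and fast polynomial and matrix multiplication.

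We say that {\em counting is fast} if, for some $\zeta>0$, an algorithm counts the satisfying assignments of any Boolean circuit with $v$ inputs, fan-in two and depth at most $\zeta v$ in time $O(2^{(1-\zeta)v})$. Each of our lower bounds states that a certain algorithm would make counting fast.

The assumption that counting is not fast follows from the hypothesis NC-SETH of \cite{ahvw}, which concerns circuits of polylogarithmic depth. As explained there, such a fast algorithm would also prove that ${\rm E}^{\rm NP}$ has no Boolean formulas of size $2^{o(v)}$. We do not assume the Strong Exponential Time Hypothesis for CNFs of bounded width. The distinction matters, because a recent preprint announces a refutation of the counting Exponential Time Hypothesis \cite{refutation}. A CNF of bounded width has logarithmic depth, while our circuits may be exponentially large, and we know of no algorithm that makes counting fast.

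\section{Computing the crossentropy in cubic time}
\label{sec:upper}

\subsection{A recursion for the averaged inversion matrices}

The {\em height} of a remaining item is its position in the order $\idperm$, counted from the end. Thus the last item has height $1$ and the first has height $k$. Let $F_r(i)$ be the probability that stage $r$ of $P$ removes an item of height at most $i$, and let $p_r(i)=F_r(i)-F_r(i-1)$. For a GMM with $\alpha_r<1$,
\begin{equation}\label{eq:F}
F_r(i)=\frac{\alpha_r^{k-i}-\alpha_r^k}{1-\alpha_r^k},\qquad 0\le i\le k .
\end{equation}
The upper bound is an elementary simplification of \cite{meila}: the pairs of items need not be followed separately.

\begin{prop}[Cubic algorithm]\label{prop:upper}
For any stagewise $P$, all of $\sbar_{1:n-1}$ can be computed from the values $F_r(i)$ with $O(n^3)$ operations $+,-,\times$. For a GMM this gives a ring algorithm with running time $O(n^3)$.
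\end{prop}

\noindent{\bf Proof} For $i<j\le k$, let $\qbar_k(i,j)$ be the probability that, when $k$ items remain, $\sigma$ places the item of height $i$ ahead of the item of height $j$. The matrix $\qbar_n$ is read from $\sigma$. The height removed at stage $r$ is independent of the set of remaining items. Distinguishing whether it is at most $i$, in $(i,j]$, or above $j$, we get
\begin{align*}
\qbar_{k-1}(i,j)={}&F_r(i)\,\qbar_k(i+1,j+1)+(F_r(j)-F_r(i))\,\qbar_k(i,j+1)\\
&+(1-F_r(j))\,\qbar_k(i,j).
\end{align*}
By the same independence, $\sbar_r=\sum_{i<j\le k}[p_r(j)\qbar_k(i,j)+p_r(i)(1-\qbar_k(i,j))]$. Each stage costs $O(n^2)$ operations. \hfill$\Box$

\medskip
The recursion forms only convex combinations, so numbers with $b+O(\log n)$ bits suffice for an error of $2^{-b}$.

\subsection{Stages as operators}

Follow two items until one of them is removed. A {\em state} is either a pair of integers $(i,j)$ with $i<j$, their current heights, or the symbol $\dagger$, which records that the lower item was removed first. For any function $F$ from $\ZZ$ to a commutative ring, define an operator on functions $\psi$ of the state by $(A_F\psi)(\dagger)=0$ and
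\begin{equation}\label{eq:A}
\begin{split}
(A_F\psi)(i,j)={}&F(i-1)\,\psi(i-1,j-1)+(F(i)-F(i-1))\,\psi(\dagger)\\
&+(F(j-1)-F(i))\,\psi(i,j-1)-F(j)\,\psi(i,j).
\end{split}
\end{equation}
The third term is zero when $j=i+1$. Note that $A_F$ is linear in $F$.

Let $\Id$ be the identity operator. Then $\Id+A_{F_r}$ is the transition operator of stage $r$. Its four terms correspond to removing an item below both, the lower item, an item between them, and an item above both. Removing the upper item contributes $0$. With $\one$ the indicator of $\dagger$, the items of initial heights $i<j$ are therefore inverted in $\pi$ with probability
\begin{equation}\label{eq:inv}
{\rm inv}(i,j)=\big((\Id+A_{F_1})\cdots(\Id+A_{F_{n-1}})\one\big)(i,j).
\end{equation}
An idle stage acts as $\Id$ on states with $j<k$, and a final run of idle stages can be deleted from \eqref{eq:inv}.

Let $\cI,\cJ$ be sets of initial heights with $\max\cI<\min\cJ$. Let $\sigma$ list the items of $\cJ$, then those of $\cI$, then all others, and let $\sigma'$ be obtained by exchanging the first two groups. Only pairs in $\cI\times\cJ$ change order, so
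\begin{equation}\label{eq:Phi}
\dbar(\sigma)-\dbar(\sigma')=2\Phi-|\cI||\cJ|,\qquad \Phi=\sum_{i\in\cI,\,j\in\cJ}{\rm inv}(i,j).
\end{equation}
By \eqref{eq:dbar}, two evaluations of $\dbar$, of $\xent$, or of $\KL$ give $\Phi$. For several disjoint pairs of sets $(\cI,\cJ)$, making all the exchanges at once gives the sum of their values $\Phi$, again from two evaluations.

\section{Encoding a circuit by stages}
\label{sec:circuit}

Fix a large constant $g\ge13$. Constants in $O(\cdot)$ may depend on $g$, except when they occur in an exponent. The notation $O^*(\cdot)$ hides a polynomial in the number of inputs, whose degree may depend on $g$.

Let $\varphi$ be a circuit with $v=3gu$ inputs, adding unused inputs if needed, and put $m=2^u$. Write an assignment as $(x,y,z)$ with $x,y,z\in\{0,\ldots,m-1\}^g$, each coordinate holding $u$ inputs. There are $m^{3g}$ assignments, and $\#\varphi$ denotes the number of satisfying ones. At the cost of a constant factor in depth, we may take $\varphi$ to be a complete binary tree of NAND gates whose leaves are literals or constants. Hence, to make counting fast, it suffices to treat such trees of depth $\Delta=\lfloor u/g\rfloor$. Put
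\[
C=2^\Delta,\qquad D=2C+1=O(m^{1/g}).
\]
Number the leaves $c=1,\ldots,C$ from left to right. Let $t(c)=t$ if leaf $c$ reads an input in $x_t$ or $y_t$, and let $t(c)=1$ otherwise.

Take integers $L>D$ and $\ell_1,\ldots,\ell_g\ge2Lm+2$. A state $(i,j)$ {\em encodes} $(x,y)$ if
\begin{equation}\label{eq:code}
i\equiv L(x_t+1),\qquad j\equiv L(m+y_t+1)\pmod{\ell_t},\qquad t=1,\ldots,g .
\end{equation}
A {\em letter of type $t$} is a function $F:\ZZ\to\ZZ$ of period $\ell_t$ with $F(0)=0$, whose values over a period have sum $0$ and absolute sum at most $2m$. A {\em word} is a formal product of letters and their inverses.

\begin{prop}[A word that evaluates the circuit]\label{prop:word}
In time $m^{g+O(1)}$ one can construct a word $w$ of length $M\le10\cdot8^\Delta m^g$ with the following property. Let $\KK$ be a commutative ring and $\mu_1,\ldots,\mu_g\in\KK$. Substitute for each letter $F$ of type $t$ an operator $Y_F$ over $\KK[\eps]/(\eps^{D+1})$ with $Y_F\equiv\Id+\eps\mu_tA_F\pmod{\eps^2}$. Then, whenever $(i,j)$ encodes $(x,y)$,
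\[
(w(Y)\one)(i,j)=\Gamma\,\eps^D\,\#\{z:\varphi(x,y,z)=1\},\qquad \Gamma=\mu_1\prod_{c=1}^C\mu_{t(c)}^2 .
\]
\end{prop}

\noindent{\bf Proof idea} The lower item carries $x$, the upper item carries $y$, and the word runs through all $z$. The small displacement of the lower item serves as a clock, which forces the leaves to be read in order.

\medskip
\noindent{\bf Proof} {\em Words and commutators.} Suppose $Y=\Id+\eps^dX+O(\eps^{d+1})$ and $Y'=\Id+\eps^{d'}X'+O(\eps^{d'+1})$, with $d,d'\ge1$. Call $\eps^dX$ the leading term of $Y$, allowing $X=0$. Then $Y^{-1}$ has leading term $-\eps^dX$, and if $d=d'$ then $YY'$ has leading term $\eps^d(X+X')$. Moreover,
\[
YY'Y^{-1}Y'^{-1}=\Id+(YY'-Y'Y)Y^{-1}Y'^{-1}
\]
has leading term $\eps^{d+d'}[X,X']$, where $[X,X']=XX'-X'X$. So a homogeneous expression in the $A_F$, built from sums, differences and commutators, translates into a word. Sums and differences add the lengths of their two words, and a commutator doubles that sum.

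{\em The expression.} For $1\le c<D$ and $f:\{0,\ldots,m-1\}\to\{0,1\}$, define two letters of type $t$. The {\em lower} letter has value $f(\xi)$ at the residue $L(\xi+1)-c$, for each $\xi$. The {\em upper} letter has value $f(\xi)$ at the residue $L(m+\xi+1)-c$. Both have value $-\sum_\xi f(\xi)$ at the residue $-1$, and vanish elsewhere. Write $A^-(t,c,f)$ and $A^+(t,c,f)$ for their operators.

Fix $z$. The value of leaf $c$ is then of the form $f(x_t)f'(y_t)$ with $t=t(c)$. Attach to this leaf
\[
X=[A^-(t,c,f),A^+(t,2c,f')],\qquad E=[A^-(t,c,1),A^+(t,2c,1)].
\]
To a gate whose left and right children carry $(X_1,E_1)$ and $(X_2,E_2)$, attach
\[
E=[E_1,E_2],\qquad X=E-[X_1,X_2].
\]
Let $X_z$ be the expression $X$ at the root, and put ${\mathcal L}=\sum_z[A^-(1,C+1,1),X_z]$. This is homogeneous of degree $D$, and multiplying the operators of type $t$ by $\mu_t$ multiplies it by $\Gamma$. Its word $w$ has length at most $2(4\cdot8^\Delta+1)m^g$, and $w(Y)=\Id+\eps^D\Gamma{\mathcal L}$. It remains to evaluate $({\mathcal L}\one)(i,j)$.

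{\em Evaluation.} A product of $D$ operators \eqref{eq:A}, evaluated at $(i,j)$, involves only the heights $i-a$ and $j-a'$ with $0\le a,a'\le D$. By \eqref{eq:code}, $j-i\ge L>D$, so all the pairs $(i-a,j-a')$ are states. Denote them by their offsets $(a,a')$. On these heights a lower letter equals $f(x_t)$ at $i-c$ and vanishes otherwise, and an upper letter equals $f(y_t)$ at $j-c$ and vanishes otherwise. We may thus replace $A^-(t,c,f)$ by $f(x_t)A^-_c$ and $A^+(t,c,f)$ by $f(y_t)A^+_c$, where for all $a,a'\ge0$
\begin{gather*}
(A^-_c\psi)(a,a')=\chi_c(a)\,(\psi(c,a'+1)-\psi(\dagger)),\qquad
(A^+_c\psi)(a,a')=\chi_c(a')\,\psi(a,c),\\
\chi_c(a)=1_{[a=c-1]}-1_{[a=c]},
\end{gather*}
and both functions vanish at $\dagger$. Put $G_c=[A^-_c,A^+_{2c}]$ for $c\le C$, and $G_{C+1}=-A^-_{C+1}$. For $c\le C$,
\begin{equation}\label{eq:G}
(G_c\psi)(a,a')=\chi_c(a)\Big(\chi_{2c}(a'+1)\psi(c,2c)-\chi_{2c}(a')\big(\psi(c,2c+1)-\psi(\dagger)\big)\Big).
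\end{equation}
For every $c\le C+1$, the function $G_c\psi$ vanishes at $\dagger$ and whenever $a>c$. It depends only on the values of $\psi$ at $\dagger$ and at offsets with $a=c$. Therefore $G_{c'}G_c=0$ for $c'>c$, and so
\[
[G_c\cdots G_{c'},\;G_{c'+1}\cdots G_{c''}]=G_c\cdots G_{c''}.
\]
By induction, at a node with leaves $c,\ldots,c'$ the expression $E$ becomes $G_c\cdots G_{c'}$, and $X$ becomes this product times the Boolean value of the node. Hence ${\mathcal L}$ becomes $\#\{z:\varphi(x,y,z)=1\}\cdot G_1\cdots G_{C+1}$. Finally, \eqref{eq:G} gives $(G_c\psi)(c-1,2c-2)=\psi(c,2c)$, so
\[
(G_1\cdots G_{C+1}\one)(0,0)=(G_{C+1}\one)(C,2C)=1 .
\]
\hfill$\Box$

\section{The lower bound for exact computation}
\label{sec:ring}

A ring algorithm computes an algebraic identity, so it stays correct when the $\alpha_r$ lie in a finite ring. We will take them to be roots of unity. The stages then generate a finite group, and we first show that this group contains the operators that Proposition \ref{prop:word} asks for.

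\subsection{Local operators from geometric stages}

Let $p$ be an odd prime, let $q$ and $\kappa>1$ be powers of $p$, and put $\ell=q-1$. Let $h\ge2$, and assume that $\FF_q^*$ has more than $h$ generators. Since $\ell$ is even, this forces $\ell\ge2h+2$. We work over $\FF_q[\eps]/(\eps^\kappa)$.

The {\em cell} consists of $\dagger$ and the states $1\le i<j\le h$. If $F(0)=0$, then $A_F$ acts on functions on the cell. Let $\cA$ be the $\FF_q$-span of all nonempty products of these operators, for $F:\{0,\ldots,h\}\to\FF_q$ with $F(0)=0$.

Call $(\beta,k)$ {\em admissible} if $\beta=\omega(1+\tau\eps^d)$, with $\omega$ a generator of $\FF_q^*$, $\tau\in\FF_q$, $d\ge1$, and if $h<(k\bmod\ell)<\ell$. By \eqref{eq:F}, a stage with $k$ items and parameter $\alpha=1/\beta$ has $F(i)=(\beta^i-1)/(\beta^k-1)$. Define $U_\beta$ by $\Id-U_\beta=A_{i\mapsto\beta^i-1}$. The operator of this stage is
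\[
T(\beta,k)=\Id+\frac{\Id-U_\beta}{\beta^k-1}=\frac{\beta^k\Id-U_\beta}{\beta^k-1}.
\]
Since $\beta^{\ell\kappa}=1$, it depends on $k$ only modulo $\ell\kappa$.

\begin{prop}[Geometric stages generate local operators]\label{prop:local}
On the cell, every element of $\Id+\eps\cA[\eps]$ is a product of $O(h^8\ell\kappa^2)$ admissible operators $T(\beta,k)$. The product can be found in time $(\ell\kappa)^{O(1)}$.
\end{prop}

\noindent{\bf Proof} {\em Triangular structure.} Give the state $(i,j)$ the {\em level} $j$, and give $\dagger$ the level $0$. At a state of level $a$, the value of $A_F\psi$ is $-F(a)$ times the value of $\psi$, plus a combination of values at lower levels. So every $X\in\cA$ preserves the filtration by the spaces of functions supported on levels $\ge a$. It acts as a scalar on each successive quotient, and the scalar at level $0$ is zero.

For a generator $\omega$, the scalars of $U_\omega$ are the distinct elements $\omega^a$. Thus $U_\omega=\sum_a\omega^a\Pi_a$ with spectral projectors $\Pi_a$, and the functions supported on levels $\ge a$ form the range of $\sum_{a'\ge a}\Pi_{a'}$. Consequently, for $X\in\cA$,
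\begin{equation}\label{eq:tri}
\Pi_aX\Pi_{a'}=0\ \ (a<a'),\qquad \Pi_aX\Pi_a\in\FF_q\Pi_a,\qquad \Pi_0X\Pi_0=0 .
\end{equation}
Put $\lambda=\omega^k$. The eigenvalues $(\lambda-\omega^a)/(\lambda-1)$ of an admissible $T(\omega,k)$ lie in $\FF_q^*$. Hence $T(\beta,k)^\ell\equiv\Id\pmod\eps$, and $T(\beta,k)^{\ell\kappa}=\Id$. We may therefore use inverses of stages, at the cost of a factor $\ell\kappa$ in the final length.

{\em Available leading terms.} Let $X_{\omega,k}=(\Id-U_\omega)T(\omega,k)^{-1}$. As $\ell=-1$ in $\FF_q$, we have $\beta^\ell-1=-\tau\eps^d+O(\eps^{d+1})$. Subtracting the formulas for $T(\beta,k)$ and $T(\beta,k+\ell)$ gives
\begin{equation}\label{eq:first}
T(\beta,k)\,T(\beta,k+\ell)^{-1}=\Id-\frac{\tau\lambda}{(\lambda-1)^2}\,\eps^dX_{\omega,k}+O(\eps^{d+1}).
\end{equation}
Let $V$ be the smallest $\FF_q$-space that contains all the $X_{\omega,k}$ and is invariant under conjugation by all admissible $T(\omega,k)$. Its dimension is at most $h^4$. To find a basis, start from a maximal independent set of the $X_{\omega,k}$, and keep adding a conjugate of a basis element as long as one is independent of the basis. Each basis element is then some $X_{\omega,k}$ conjugated by at most $h^4$ stages. Conjugating and multiplying the operators \eqref{eq:first}, we obtain $\Id+\eps^dX+O(\eps^{d+1})$, for any $X\in V$ and $d\ge1$, from $O(h^8)$ stages and inverses.

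{\em $V$ contains every $A_F$.} Fix $\omega$. We have
\[
X_{\omega,k}=(\lambda-1)\sum_{a\ne0}\frac{1-\omega^a}{\lambda-\omega^a}\,\Pi_a ,
\]
and $\lambda$ takes more than $h$ values. Square Cauchy matrices are invertible, so $\Pi_a\in V$ for all $a\ne0$. Hence $\Id-U_\omega\in V$. This holds for every generator $\omega$. By the Vandermonde determinant, the functions $\omega^i-1$ span all functions on $\{0,\ldots,h\}$ that vanish at $0$. So every $A_F$ is a combination of the $\Id-U_\omega$, and lies in $V$.

{\em $V$ contains $\cA$.} Fix $\omega$ again. Conjugation by $T(\omega,k)$ multiplies a block $\Pi_aX\Pi_{a'}$ by $(\lambda-\omega^a)/(\lambda-\omega^{a'})$. For $a\ne a'$, these functions of the admissible $\lambda$ differ from each other and from the constant $1$. Indeed, an equality between two of them, after clearing denominators, is a nontrivial equation of degree at most one. A subspace invariant under commuting diagonalizable maps splits along their joint eigenspaces. Therefore any subspace invariant under these conjugations contains the off-diagonal blocks of its elements.

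This applies to $V$, and also to the invariant subspace $V'=\{Y:[Y,V]\subseteq V\}$. For $X\in V$ we get $[U_\omega,X]=\sum_{a\ne a'}(\omega^a-\omega^{a'})\Pi_aX\Pi_{a'}\in V$. So $V'$ contains $\Id-U_\omega$ for every generator $\omega$. It then contains every $A_F$, and all the off-diagonal blocks of $A_F$.

Now let $X\in V\cap\cA$. By \eqref{eq:tri} and the above, all the blocks of $X$ and of $A_F$ lie in $V$, and
\[
A_FX=\sum_{a\ge a'\ge a''}(\Pi_aA_F\Pi_{a'})(\Pi_{a'}X\Pi_{a''}).
\]
A term with $a=a'$ or $a'=a''$ is a scalar multiple of one of these blocks. A term with $a>a'>a''$ equals the commutator of its two factors, which lie in $V'$ and $V$ respectively. Hence $A_FX\in V$. By induction on the number of factors, $\cA\subseteq V$.

{\em Successive corrections.} All stages and their inverses lie in $\Id+\cA[\eps]$, which is closed under multiplication. Let $Y$ be the target. Suppose that a product $S$ of stages and inverses satisfies $S^{-1}Y=\Id+\eps^dX+O(\eps^{d+1})$, as the empty product does for $d=1$. Then $X\in\cA\subseteq V$. Appending to $S$ the product found above for $X$ increases $d$ by one. After fewer than $\kappa$ steps, $S=Y$. All the computations are linear algebra in dimension $\ell^{O(1)}$. \hfill$\Box$

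\subsection{The reduction}

\begin{prop}[Optimality of the exponent $3$]\label{prop:ring}
If for some $\delta>0$ a ring algorithm computes $\dbar(\sigma)$ for GMM sampling distributions in time $O(n^{3-\delta})$, then counting is fast.
\end{prop}

\noindent{\bf Proof} Assume $\delta<1$. We compute $\#\varphi$ modulo each of the first $v$ odd primes $p$ that divide no denominator of the algorithm's constants. These primes are $O^*(1)$ and their product exceeds $2^v$, so the residues determine $\#\varphi$.

{\em Moduli.} Let $\kappa$ be the least power of $p$ above $D$, and put $L=(p-1)\kappa$ and $h=2Lm$. Let $e_t=1+(s+t)g!$ and $\ell_t=p^{e_t}-1$, where $s\ge0$ is least with $\ell_1/(1+\log_2\ell_1)>h$. A cyclic group of order $\ell$ has at least $\ell/(1+\log_2\ell)$ generators, so Proposition \ref{prop:local} applies to each $\ell_t$. We have $\kappa=O^*(m^{1/g})$ and $h,\ell_t=O^*(m^{1+1/g})$.

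A prime dividing two of the $e_t$ would divide $g!$, which is impossible. So the $e_t$ are pairwise coprime, and any two of the numbers $\ell_t\kappa$ have greatest common divisor $L$. The residues in \eqref{eq:code} are multiples of $L$. Hence the congruences \eqref{eq:code} can be solved even with the moduli $\ell_t\kappa$ in place of $\ell_t$. Let $\Lambda=O^*(m^{g+2})$ be the least common multiple of these moduli. Let $\cI\subset(0,\Lambda]$ contain the solution $i$ for each $x$, and let $\cJ\subset(\Lambda,2\Lambda]$ contain the solution $j$ for each $y$.

Let $\KK$ be the field of degree $e_1\cdots e_g=O^*(1)$ over $\FF_p$. It can be constructed in time $O^*(1)$, since irreducible polynomials over $\FF_p$ can be found deterministically in time polynomial in $p$ and the degree \cite{shoup}. Its subfields $\FF_{p^{e_t}}$ are found by linear algebra. An operation in $R=\KK[\eps]/(\eps^\kappa)$ takes time $O^*(\kappa^2)=O^*(m)$.

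{\em Stages.} Take the word $w$ of Proposition \ref{prop:word}, with $Y_F=\Id+\eps A_F$, so that $\Gamma=1$. Replace each $Y_F^{\pm1}$ of type $t$ by the product of stages given by Proposition \ref{prop:local} for $\ell=\ell_t$.

Call a state {\em $t$-good} if it is $\dagger$, or if its residues modulo $\ell_t\kappa$ satisfy $1\le i<j\le h$. For a function $F$ of period $\ell_t\kappa$ with $F(0)=0$, the first coefficient in \eqref{eq:A} vanishes when $i\equiv1$, and the third vanishes when $j\equiv i+1$. So the $t$-good states form copies of the cell, sharing $\dagger$, which these operators never leave. Hence the replacement agrees with $Y_F^{\pm1}$ in every row indexed by a $t$-good state.

Work modulo $\eps^{D+1}$, and let $(i,j)\in\cI\times\cJ$. Row $(i,j)$ of any prefix of $w(Y)$ is supported on $\dagger$ and on states $(i-a,j-a')$ with $0\le a,a'\le D$. These states are $t$-good for every $t$. By induction on the prefix, the replacements do not change row $(i,j)$ of $w(Y)$.

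We schedule the stages in order, starting from $k=n$. Before each one we insert fewer than $\ell_t\kappa$ idle stages, so that $k$ has the required residue. One letter uses $O(h^8\ell_t^2\kappa^3)=O^*(m^{11})$ stages. So some $n=O^*(m^{g+12})$ allows the whole schedule to finish while $k>2\Lambda$. All later stages are idle. This defines $\alpha\in R^{n-1}$, for which the coefficient of $\eps^D$ in $\Phi$, as given by \eqref{eq:inv}, is $\#\varphi\bmod p$.

{\em Running the algorithm.} Equation \eqref{eq:Phi}, with the outputs of the two straight-line programs on the left and \eqref{eq:inv} on the right, holds on $(0,1)^{n-1}$. It is therefore an identity in the ring of rational functions generated by the inputs of the programs. At our point, all $1-\alpha_r$ and $Z_{n-r+1}(\alpha_r)$ are units of $R$, because each stage is idle or admissible. So this ring maps homomorphically to $R$, and executing the programs in $R$ gives $2\Phi-|\cI||\cJ|$. As $p$ is odd, we recover $\Phi$.

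The total time is $O^*(m^{(g+12)(3-\delta)+1}+m^{g+O(1)})$. For large $g$ this is $O^*(m^{3g(1-\delta/4)})=O^*(2^{(1-\delta/4)v})$. \hfill$\Box$

\section{Lower bounds for approximate computation}
\label{sec:approx}

We now allow arbitrary algorithms, so the instances must be actual probability distributions. The role of $\eps$ will be played by very small probabilities. Rounding discards the terms of order above $D$, and the required cancellations take place modulo a prime.

In this section $L=D+1$, and $\ell_1,\ldots,\ell_g$ are the first $g$ primes above $2Lm+1$. Then $\ell_t=O(m^{1+1/g})$ and $\Lambda=\prod_t\ell_t=O(m^{g+1})$. The crossentropy and the KL divergence are taken against the Mallows model with center $\sigma$ and $\theta=1/2$.

\subsection{Generalized Mallows sampling distributions}

\begin{prop}[The cost of precision]\label{prop:bits}
Let $0<\gamma\le1$, $\delta>0$ and $b=\lceil n^\gamma\rceil$. Suppose that an algorithm computes $\dbar$, $\xent$ or $\KL$ with additive error $2^{-b}$ in time $O(n^{1-\delta}b^2)$, for all $\sigma$ and all GMM sampling distributions whose parameters are rationals in $[0,1/2]$ with at most $n^\delta$ bits. Then counting is fast.
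\end{prop}

\noindent{\bf Proof} We may assume $\delta<\gamma$. Consider a circuit $\varphi$ with $v^*$ inputs. Let $v$ be the largest multiple of $3g$ not exceeding $3\gamma v^*/(1+2\gamma)$. Fixing the other $v^*-v$ inputs in all possible ways gives trees $\varphi_\nu$, $0\le\nu<2^{v^*-v}$, to which we apply Section \ref{sec:circuit}. They all have the same indices $t(c)$.

Linnik's theorem \cite{linnik} states that the least prime congruent to $1$ modulo an integer $a\ge2$ is at most a fixed power of $a$. It gives a prime $p\equiv1\pmod{2^{v^*}\Lambda}$ with $\log p=O(v^*)$. Assume for now that $p$ and the $\ell_t$-th roots of unity in $\FF_p$ are known.

{\em Letters from exponentials.} Let $F$ be a letter of type $t$ and $\ell=\ell_t$. Let $\omega$ range over the $\ell$-th roots of unity in $\FF_p$ other than $1$, and let $\rho$ range over the residues modulo $\ell$. Since $F$ has sum zero, $\ell F(i)=\sum_\rho\sum_\omega F(\rho)\omega^{\rho-i}$. Therefore, for any fixed order of the factors,
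\[
Y_F=\prod_{\rho,\omega}S(\omega,\rho)^{F(\rho)},\qquad S(\omega,\rho)=\Id+\eps A_{i\mapsto\omega^{\rho-i}},
\]
satisfies the hypothesis of Proposition \ref{prop:word} with $\mu_t=\ell_t$. The constant $\Gamma$ is nonzero in $\FF_p$ and does not depend on $\nu$.

Each $\omega$ has odd prime order $\ell>D$, so
\[
\prod_\rho S(\omega,\rho)=\Id+(\eps A_{i\mapsto\omega^{-i}})^\ell\equiv\Id\pmod{\eps^{D+1}}.
\]
The factors commute, so the inverse of one is the product of the other $\ell-1$. Thus the operator $w(Y)$ for $\varphi_\nu$ is a product of at most $M\max_t\ell_t^3$ factors $S(\omega,\rho)$, with no inverses.

{\em The instance.} Let $W$ be the least multiple of $\Lambda$ that is at least $2\Lambda$ and at least $M\max_t\ell_t^4$. Then $m^g\le W=O(m^{g+6})$. Put
\begin{gather*}
N=4DW,\qquad H=(D+1)N,\qquad n_0=H+N+2W,\\
B=1+4p^{2D+2},\qquad \eta=(p/B)^N .
\end{gather*}
{\em Block $\nu$} consists of the heights in $(\nu n_0,(\nu+1)n_0]$, and of the stages whose $k$ lies in this interval. Let $o=\nu n_0+H$, a multiple of $\Lambda$. Let $\cI_\nu\subset(o,o+\Lambda]$ and $\cJ_\nu\subset(o+\Lambda,o+2\Lambda]$ consist of the solutions $i$ and $j$ of \eqref{eq:code}, for all $x$ and $y$.

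The factors for $\varphi_\nu$ are scheduled in order among the first $W$ stages of the block, those with $k>o+W+N$. A factor $S(\omega,\rho)$ of type $t$ is assigned to the next stage with $k\equiv\rho\pmod{\ell_t}$. That stage gets the parameter $\alpha=a/B$, where $a\in\{1,\ldots,p-1\}$ represents $\omega$. All other stages are idle, including those of any padding items that we add above the last block. Let $\Phi$ be the sum of ${\rm inv}(i,j)$ over all $\nu$ and all $(i,j)\in\cI_\nu\times\cJ_\nu$.

{\em Truncation.} By \eqref{eq:F}, a stage satisfies
\begin{equation}\label{eq:err}
0\le\alpha^{k-i}-F(i)\le\alpha^k,\qquad 0\le i\le k.
\end{equation}
Fix $(i,j)\in\cI_\nu\times\cJ_\nu$. A stage of a higher block removes an item from block $\nu$ or below with probability at most $(p/B)^H=\eta^{D+1}$. If none does, block $\nu$ starts with its items at their initial heights. If both items survive its first $W$ stages, their heights still exceed $\nu n_0$, and the idle stages of the block remove the upper one first. So, with error at most $n\eta^{D+1}$, we may keep in \eqref{eq:inv} only the non-idle stages of block $\nu$.

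For these stages $F\le\eta$ at all heights up to $o+W$. Since $F$ is nonnegative and nondecreasing, the coefficients in \eqref{eq:A} have absolute sum at most $2F(j)\le2\eta$. Expand the product. The terms with more than $D$ factors $A_F$ contribute at most $2(2n\eta)^{D+1}$. There are at most $(n+1)^D$ other terms, and in them we replace $F$ by $i\mapsto\alpha^{k-i}$. The same bound $2\eta\le1$ holds for the new operators. By \eqref{eq:err} and $k\ge H$, each term changes by at most $6D\eta^{D+1}$.

Let $\Psi$ be the sum of these modified terms over all blocks and pairs. We have shown that $|\Phi-\Psi|\le n^{O(D)}\eta^{D+1}$.

{\em Rounding.} The terms of block $\nu$ in $\Psi$ involve only heights in $[o,o+W]$, where the exponent $k-i$ is between $0$ and $N+2W$. So $\Psi$ becomes an integer when multiplied by
\[
B^*=B^{D(N+2W)}=B^{(D+1/2)N}.
\]
As $B\equiv1\pmod p$, the function $\alpha^{k-i}$ reduces to $\omega^{\rho-i}$ modulo $p$. Hence the reduction of $\Psi$ is obtained by summing the polynomials $(w(Y)\one)(i,j)$, truncated after degree $D$, and setting $\eps=1$. Proposition \ref{prop:word} gives
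\[
B^*\Psi\equiv\Gamma\,\#\varphi\pmod p .
\]
Moreover, $B^*\eta^{D+1}=(p^{D+1}/\sqrt B)^N\le2^{-N}$. We will have $\log n=O(v^*)$, while $N\ge4Dm^g$. So $B^*|\Phi-\Psi|<1/4$ for large $v^*$.

By \eqref{eq:Phi}, two evaluations with error $2^{-b_0}$, where $b_0=\lceil\log_2B^*\rceil+4$, now determine the integer $B^*\Psi$ by rounding. Since $p>2^{v^*}$, they determine $\#\varphi$.

{\em Cost.} Both $n_0$ and $b_0$ are $O^*(D^3W)=O^*(m^{g+7})$. Take $n=\max(2^{v^*-v}n_0,\lceil b_0^{1/\gamma}\rceil)$, so that $b\ge b_0$. By the choice of $v$, both $2^{v^*-v}m^g$ and $m^{g/\gamma}$ are $\Theta(2^{v^*/(1+2\gamma)})$. Hence
\[
n^{1+2\gamma}=O^*(2^{(1+7/g)v^*}).
\]
The parameters have $O^*(m^{1/g})$ bits, which is less than $n^\delta$ for large $g$. The two evaluations dominate the running time, which is $O(n^{1+2\gamma-\delta})=O^*(2^{(1-\delta/4)v^*})$ for large $g$.

It remains to find $p$ and the roots of unity. They depend on $v^*$ but not on the circuit, and exhaustive search finds them in time $O(2^{c_0v^*})$ for an absolute constant $c_0\ge1$. Given a circuit with $v'$ inputs, put $v^*=\lfloor v'/(2c_0)\rfloor$ and do this search once. Then run the reduction for each assignment of $v'-v^*$ of the inputs. The total time is $O^*(2^{v'/2}+2^{v'-\delta v^*/4})$, and the permitted depth is still a positive constant times $v'$. \hfill$\Box$

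\subsection{Stagewise sampling distributions}

\begin{prop}[Cubic cost at low precision]\label{prop:stagewise}
Let $\delta>0$. Suppose that an algorithm computes $\dbar$, $\xent$ or $\KL$ with additive error $2^{-n^\delta}$ in time $O(n^{3-\delta})$, for all $\sigma$ and all stagewise sampling distributions whose probabilities $\Pr[s_r=s]$ are nonincreasing in $s$ and are given as rationals with at most $n^\delta$ bits. Then counting is fast.
\end{prop}

\noindent{\bf Proof} Assume $\delta<1/2$. We compute $\#\varphi$ modulo each of the first $v$ odd primes $p$. Let $\kappa$ be the least power of $p$ above $D$, and let $Y_F=\Id+\eps A_F$ over $\FF_p$. Then $Y_F^\kappa\equiv\Id\pmod{\eps^{D+1}}$, so $w(Y)$ is a product of at most $M\kappa$ operators $Y_F$, with no inverses.

Let $\cI\subset(0,\Lambda]$ and $\cJ\subset(\Lambda,2\Lambda]$ consist of the solutions of \eqref{eq:code}. Put $n=2\Lambda+M\kappa+1=O^*(m^{g+1})$, and let $B$ be the least integer above $16n^2(4pn^3)^{D+1}$ with $B\equiv1\pmod p$. If the $r$-th factor of the product is $Y_F$, define stage $r$ by
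\[
F_r(i)=\frac{pi^2+(F(i)\bmod p)}{B}\quad(0\le i<k),\qquad F_r(k)=1 .
\]
The remaining stages are idle. The numerators have positive first and second differences, and $F_r(k-1)\le2pn^2/B<1/2$. So the stage probabilities increase with the height, as required.

Expand \eqref{eq:inv}. The terms with more than $D$ factors $A_{F_r}$ contribute at most $2n^2(4pn^3/B)^{D+1}<B^{-D}/8$ to $\Phi$. The other terms sum to an integer divided by $B^D$. By Proposition \ref{prop:word}, this integer is congruent to $\#\varphi$ modulo $p$. It is determined by two evaluations with $D\log_2B+O(1)=O^*(m^{2/g})$ bits of precision. For large $g$, this precision and the lengths of the probabilities are less than $n^\delta$, and the total time is $O^*(m^{(g+1)(3-\delta)})=O^*(2^{(1-\delta/4)v})$. \hfill$\Box$

\section{Examples}
\label{sec:exe}

\begin{example}[Constant dispersion]
Let all $\alpha_r$ equal $\alpha$. Two items at distance $a$ in the central permutation keep their order with probability $\sum_{s=1}^as\alpha^{s-1}/(Z_a(\alpha)Z_{a+1}(\alpha))$ \cite{mallows}. Summing over the pairs gives $\dbar$ with $O(n^2)$ ring operations. So, unless counting is fast, Proposition \ref{prop:ring} separates the GMM from the Mallows model: letting the dispersion vary with the stage raises the exponent by at least one.
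\end{example}

\begin{example}[Positive parameters]
The instances of Proposition \ref{prop:bits} have some parameters equal to $0$. Replacing these by $2^{-b}n^{-4}$ changes $P$ by at most $2^{-b}n^{-3}$ in total variation, and $\dbar$ by at most $2^{-b}/n$. This does not affect the rounding. The bound therefore also holds for strictly positive parameters, if the idle stages may use parameters with $b+O(\log n)$ bits.
\end{example}

\section{Discussion}
\label{sec:discussion}

The recursion of Proposition \ref{prop:upper} has three nested loops, one over the stage and two over the heights of a pair of items. Our reductions make each loop enumerate a third of the inputs of a circuit. Unless counting is fast, the algorithm of \cite{meila} can thus be improved to the exponent $3$, and no further, among ring algorithms.

The results are conditional, and they leave some cases open. Proposition \ref{prop:ring} does not cover programs that divide by arbitrary intermediate values or branch on the parameters. Proposition \ref{prop:bits} covers these in terms of bit operations, but it leaves a gap between $nb^2$ and the upper bound of about $n^3b$. It also gives no superlinear bound for two GMMs when only polylogarithmically many bits are wanted. Finally, we have not treated the GMM$^v$ or the Recursive Inversion Models mentioned at the end of \cite{meila}, whose parameters are not attached to ranks.

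\end{document}
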